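# A Short Proof of the Iteration Bound for the Primal-Dual Affine Scaling Algorithm and its Power Series Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the iteration bound of Monteiro, Adler and Resende for their order $r$ power series algorithm, with the original step size. Suppose the algorithm starts at an interior feasible point whose complementarity products are at most $2^{O(L)}$ and within a constant factor of each other. Then it solves a linear or convex quadratic program with $n$ variables and size $L$ in $O\big(n^{\frac12(1+\frac1r)}L^{1+\frac1r}\big)$ iterations, uniformly in $r\ge1$. An iteration takes $O(n^3+n^2r+nr^2)$ arithmetic operations, which is $O(n^3+n^2r)$ when $r=O(n)$. The proof needs no bounds on individual derivatives of the barrier path. One quadratic inequality for a norm of the whole Taylor polynomial gives the admissible step length, the feasibility of the new point and the truncation error.

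## 1. Introduction

Among the interior point methods that followed Karmarkar's algorithm [4], the primal-dual affine scaling algorithm of Monteiro, Adler and Resende [9] stands out for being polynomial without any centering. Its extension of order $r$ moves along the degree $r$ Taylor polynomial of the weighted barrier path through the current point. The main theorem of [9] (Theorem 4.6 there) bounds the number of iterations from a well centered start by $O\big(n^{\frac12(1+\frac1r)}L^{1+\frac1r}\big)$. The later work closest to that theorem is of three kinds:

- (a) First order affine scaling, with the step controlled by a potential function (Mizuno and Nagasawa [7], Tunçel [12]) or by a neighborhood of the central path, as in Mizuno's notes [6].
- (b) Higher order versions of other search directions, as in Hung and Ye [2], Jansen, Roos, Terlaky and Ye [3], and the book [11].
- (c) Higher order affine scaling in a wide neighborhood, for monotone complementarity problems (Potra [10]).

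The arguments in group (a) treat only $r=1$. The analyses for general $r$ that we know, including those in groups (b) and (c), follow the plan of [9]. They bound each Taylor coefficient by induction on its order, through the Catalan recurrence. They then estimate the solution of that recurrence and insert the result into a double sum for the truncation error.

This paper removes those steps. We attach to the Taylor polynomial one increasing function $S(\rho)$ and show that

$$S(\rho)+(\text{truncation error at radius }\rho)\;\le\;\nu\rho+\tfrac12S(\rho)^2,$$

where $\nu^2$ is the duality gap divided by the smallest complementarity product. The analysis of an iteration consists of reading this inequality at the radius where $S(\rho)=1$. There is no induction on the order and no separate argument for positivity. Across iterations, the widening neighborhoods of [9] are replaced by the observation that $1/\nu^2$ drops by at most a fixed amount per step.

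The ingredients have precedents. Our norm on polynomials is the weighted $\ell_1$ norm used in the Banach algebra form of Cauchy's method of majorants (see [1]), and the quadratic inequality is a generating function counterpart of the Catalan recurrence. The use of monotonicity to bound two directions by their sum is standard and appears in [9]. The ratio of the gap to the smallest product underlies the potential function of Tunçel [12]. What we add is a way of combining these that bounds the polynomial and its error at once. The only optimization result we quote without proof is the standard rounding of a nearly optimal point to an optimal one, which [9] also quotes.

We prove the iteration bound for every $r$, together with its dependence on an arbitrary interior starting point. On the cost of an iteration we prove less than is printed in [9], where it is given as $O(n^3+n^2r)$ with no restriction on $r$. The count made there leaves out the $O(nr^2)$ operations that form the right-hand sides of the linear systems. We keep this term, so we obtain the printed cost for $r=O(n)$.

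Section 2 defines the step and derives the identity on which the proof rests. Section 3 states the algorithm and proves its convergence. Section 4 recovers the result of [9] for a longer first order step in linear programming, and section 5 contains some closing remarks.

## 2. Motivation

Products and quotients of $n$-vectors are taken componentwise, and $e$ is the vector of ones. Let $A$ be an $m\times n$ matrix and $Q$ a symmetric positive semidefinite $n\times n$ matrix. The primal and dual problems are

$$\text{(P)}\quad \min\ c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

$$\text{(D)}\quad \max\ b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad -Qx+A^Ty+z=c,\ z\ge0.$$

Let $W$ be the set of points $w=(x,y,z)$ that satisfy the equality constraints of both problems and have $x>0$, $z>0$. For $w\in W$, the duality gap is $g(w)=x^Tz$. We write $f_{\min}(w)$ and $f_{\max}(w)$ for the smallest and largest of the products $x_iz_i$, and put

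$$\nu(w)=\big(g(w)/f_{\min}(w)\big)^{1/2}.$$

The following assumption is in force throughout.

**Assumption 2.1:** The matrix $A$ has rank $m$, and a point $w^0\in W$ is available.

The weighted barrier path through $w\in W$ is the curve in $W$ whose vector of complementarity products at time $t$ is $(1-t)xz$. Its Taylor polynomial of degree $r\ge1$ is

$$T_r(w,t)=w+\sum_{j=1}^r t^j\,\big(x^{(j)},y^{(j)},z^{(j)}\big),$$

where the coefficients are found successively from

$$z\,x^{(j)}+x\,z^{(j)}=\begin{cases}-xz,& j=1,\\[2pt] -\sum_{l=1}^{j-1}x^{(l)}z^{(j-l)},& j\ge2,\end{cases}\tag{1}$$

$$Ax^{(j)}=0,\qquad -Qx^{(j)}+A^Ty^{(j)}+z^{(j)}=0.\tag{2}$$

We take (1)–(2) as the definition of $T_r$, so no property of the path itself is needed. The $j$th coefficient is $(-1)^j\Delta^{(j)}w$ in the notation of [9]. Every solution of (2) satisfies

$$(x^{(j)})^Tz^{(j)}=(x^{(j)})^TQx^{(j)}\ge0.\tag{3}$$

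The square system (1)–(2) is nonsingular. Indeed, with a zero right-hand side, (1) gives $z^{(j)}=-(z/x)x^{(j)}$. Then (3) forces $x^{(j)}=z^{(j)}=0$, and the rank assumption gives $y^{(j)}=0$.

The matrix of the system does not depend on $j$. Factoring it costs $O(n^3)$ operations, the $r$ solves cost $O(n^2r)$, and forming the right-hand sides costs $O(nr^2)$. Hence $T_r(w,t)$ can be computed in

$$O(n^3+n^2r+nr^2)\tag{4}$$

arithmetic operations.

We now write the $r$ equations (1) as a single identity. Let

$$u(t)=\sum_{j=1}^r t^j\,\frac{x^{(j)}}{x},\qquad v(t)=\sum_{j=1}^r t^j\,\frac{z^{(j)}}{z},$$

so that the $x$ and $z$ parts of $T_r(w,t)$ are $x(e+u(t))$ and $z(e+v(t))$. Define the error polynomial $E$ by

$$(e+u)(e+v)=(1-t)e+E,\qquad\text{that is,}\qquad uv=E-(u+v+te).\tag{5}$$

After division by $xz$, equations (1) say that *$E$ has no terms of degree at most $r$*. In particular, the linear term of $u+v$ is $-te$.

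Thus the terms of $uv$ of degree at most $r$ reproduce, up to sign, the nonlinear part of $u+v$, and the remaining terms form the error. One bound on $uv$ will therefore control both.

## 3. The Algorithm and its Convergence

The algorithm of [9] takes a tolerance $\epsilon>0$ and a constant step size $\alpha>0$.

**Algorithm 3.1** (power series algorithm of order $r$)

1. Set $k:=0$.
2. If $g(w^k)\le\epsilon$, stop.
3. Set $w^{k+1}:=T_r(w^k,\alpha)$ and $k:=k+1$, and return to step 2.

We assume $\epsilon<g(w^0)$, since otherwise no step is taken. Put

$$\varphi=\frac{f_{\max}(w^0)}{f_{\min}(w^0)},\qquad N=2n(1+\varphi),\qquad \Lambda=\left\lceil\ln\frac{n\,\big(f_{\max}(w^0)+f_{\min}(w^0)\big)}{\epsilon}\right\rceil,$$

$$M=N^{\frac12(1+\frac1r)}\Lambda^{\frac1r}.$$

Since $g(w^0)\le nf_{\max}(w^0)$, these numbers satisfy

$$N\ge4,\qquad N\ge2\nu(w^0)^2,\qquad \Lambda\ge1,\qquad g(w^0)\le\epsilon\exp(\Lambda).\tag{6}$$

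We allow any step size with

$$2M\le1/\alpha\le17M.\tag{7}$$

The simplest choice is $\alpha=1/(2M)$. The step size of [9, equation (98)] also qualifies. In our notation it is given by

$$1/\alpha=\big\lceil(2q(r))^{1/r}M\big\rceil,\qquad q(r)=C_r+\dots+C_{2r-1},$$

where the $C_j$ are the Catalan numbers. Since $C_1=1$ and $C_{j+1}/C_j=(4j+2)/(j+2)\in[2,4]$ for $j\ge1$, we have $2^r\le2q(r)\le16^r$, which gives (7). The Catalan numbers play no further part.

The next theorem describes a single step. We first draw its consequences, and prove it at the end of the section.

**Theorem 3.2:** *Let $w=(x,y,z)\in W$, $\nu=\nu(w)$ and $0<\alpha<1/(2\nu)$. If $r=1$, it is enough that $0<\alpha<1/\nu$. Then $\hat w=(\hat x,\hat y,\hat z)=T_r(w,\alpha)$ lies in $W$, and for every $i$,*

$$\left|\frac{\hat x_i\hat z_i}{x_iz_i}-(1-\alpha)\right|\le\eta,\qquad\text{where}\quad\eta=\frac{\alpha}{4}\,(2\alpha)^r\,\nu^{r+1}.$$

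**Corollary 3.3:** *If $0<\alpha\le1/(2M)$, then all iterates of Algorithm 3.1 lie in $W$, and the algorithm stops after at most $\lceil4\Lambda/(3\alpha)\rceil$ iterations.*

**Proof:** The hypothesis says that $(2\alpha)^rN^{(r+1)/2}\Lambda\le1$. By (6), it follows that $2\alpha\sqrt N<1$ and $\alpha<1/4$. Put $h=3\alpha/4$.

Consider a step from a point $w\in W$ with $\nu^2=\nu(w)^2\le N$. Theorem 3.2 applies, with

$$\eta\le\frac{\alpha\nu^2}{4N\Lambda}\le\frac\alpha4 .$$

Every product $x_iz_i$ is multiplied by a factor between $1-\alpha-\eta$ and $1-\alpha+\eta$. Therefore

$$g(\hat w)\le(1-h)\,g(w),\qquad \frac{N}{\nu(\hat w)^2}\ge\frac N{\nu^2}\cdot\frac{1-\alpha-\eta}{1-\alpha+\eta}\ge\frac N{\nu^2}(1-3\eta)\ge\frac N{\nu^2}-\frac h\Lambda.\tag{8}$$

We claim that every iterate satisfies

$$w^k\in W,\qquad g(w^k)\le\epsilon\exp(\Lambda-hk),\qquad \frac{N}{\nu(w^k)^2}\ge2-\frac{hk}{\Lambda}.$$

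For $k=0$ this follows from (6). Suppose it holds for $k$ and the algorithm does not stop at $w^k$. Then $g(w^k)>\epsilon$, so $hk<\Lambda$, and hence $\nu(w^k)^2<N$. Theorem 3.2 and (8) now give the claim for $k+1$.

We have also shown that a step is taken from $w^k$ only if $k<\Lambda/h$, which is the stated bound. $\square$

For exact solutions, suppose that the data are integers and that the problem has size $L$, so that in particular $\log n=O(L)$. We use the standard rounding result [5], [8]: *there is an absolute constant $c_0$ such that, from any $w\in W$ with $g(w)\le2^{-c_0L}$, optimal solutions of (P) and (D) can be computed in $O(n^3)$ arithmetic operations.*

**Theorem 3.4:** *Let $r\ge1$, and let $\alpha$ satisfy (7), as the step size of [9] does. The following hold with constants independent of $r$.*

*(a) From any $w^0\in W$, Algorithm 3.1 reaches a point of $W$ with duality gap at most $\epsilon$ in*

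$$O\Big((\varphi n)^{\frac12(1+\frac1r)}\Lambda^{1+\frac1r}\Big)$$

*iterations.*

*(b) Suppose the data are integers, $f_{\max}(w^0)=2^{O(L)}$ and $\varphi=O(1)$. Then Algorithm 3.1 with $\epsilon=2^{-c_0L}$, followed by rounding, solves (P) and (D) in*

$$O\Big(n^{\frac12(1+\frac1r)}L^{1+\frac1r}\Big)$$

*iterations.*

*(c) An iteration takes $O(n^3+n^2r+nr^2)$ arithmetic operations. For $r=O(n)$ this is $O(n^3+n^2r)$.*

**Proof:** By Corollary 3.3 and (7), there are $O(M\Lambda)$ iterations. Since $N\le4\varphi n$, this proves (a). Under the hypotheses of (b) we have $\Lambda=O(L)$, so (b) follows from (a). Part (c) is (4). $\square$

Part (b) is the iteration bound of Theorem 4.6 in [9]. Part (a) contains Corollary 4.5 of [9], because $\varphi^{\frac12(1+\frac1r)}\le\varphi$.

It remains to prove Theorem 3.2. Fix $w\in W$, and give $\mathbb R^n$ the weighted Euclidean norm

$$\|a\|=\Big(\sum_{i=1}^n\frac{x_iz_i}{f_{\min}(w)}\,a_i^2\Big)^{1/2}.$$

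Then $\|e\|=\nu$. All weights are at least $1$, so $|a_i|\le\|a\|$, and hence $\|aa'\|\le\|a\|\,\|a'\|$.

For a polynomial $P(t)=\sum_jt^jP^{(j)}$ with coefficients in $\mathbb R^n$, and for $\rho>0$, let

$$|P|_\rho=\sum_j\rho^j\,\|P^{(j)}\|.$$

By the triangle inequality, $|PR|_\rho\le|P|_\rho|R|_\rho$, and every component of $P(\rho)$ is at most $|P|_\rho$ in absolute value.

**Lemma 3.5:** *Let $u$, $v$ and $E$ be as in (5), and let $S(\rho)=|u+v|_\rho$. For every $\rho>0$ we have $|u|_\rho\le S(\rho)$, $|v|_\rho\le S(\rho)$ and*

$$S(\rho)+|E|_\rho\le\nu\rho+\tfrac12S(\rho)^2.\tag{9}$$

**Proof:** The weighted inner product of the coefficients $u^{(j)}$ and $v^{(j)}$ equals $(x^{(j)})^Tz^{(j)}/f_{\min}(w)$, which is nonnegative by (3). Thus

$$\|u^{(j)}\|^2+\|v^{(j)}\|^2\le\|u^{(j)}+v^{(j)}\|^2.$$

So each of $\|u^{(j)}\|$ and $\|v^{(j)}\|$ is at most $\|u^{(j)}+v^{(j)}\|$, and their sum is at most $\sqrt2\,\|u^{(j)}+v^{(j)}\|$. Multiplying by $\rho^j$ and summing over $j$ gives the first two claims, and also

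$$|uv|_\rho\le|u|_\rho|v|_\rho\le\tfrac14\big(|u|_\rho+|v|_\rho\big)^2\le\tfrac12S(\rho)^2.$$

In (5), the polynomial $E$ has only terms of degree above $r$. The polynomial $u+v+te$ has degree at most $r$, and it is $u+v$ with the linear term $-te$ deleted. Hence

$$|uv|_\rho=|E|_\rho+S(\rho)-\nu\rho,$$

and (9) follows. $\square$

**Proof of Theorem 3.2:** The function $S$ is a polynomial in $\rho$ with nonnegative coefficients, no constant term and linear term $\nu\rho$. It therefore increases strictly from $0$ to $\infty$, and we may choose $\rho>0$ with $S(\rho)=1$. At this radius, (9) gives

$$0\le|E|_\rho\le\nu\rho-\tfrac12\le\tfrac12(\nu\rho)^2.\tag{10}$$

In particular $\rho\ge1/(2\nu)$. If $r=1$, then $S(\rho)=\nu\rho$ and so $\rho=1/\nu$. In either case the hypothesis gives $\alpha<\rho$.

By Lemma 3.5, both $|u|_\alpha$ and $|v|_\alpha$ are at most $S(\alpha)<1$. Hence $\hat x=x(e+u(\alpha))$ and $\hat z=z(e+v(\alpha))$ are positive. The equality constraints are preserved by (2), so $\hat w\in W$.

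By (5), the quantity to be bounded is $|E_i(\alpha)|$. Since $E$ has only terms of degree at least $r+1$, (10) gives

$$|E_i(\alpha)|\le|E|_\alpha\le\Big(\frac\alpha\rho\Big)^{r+1}|E|_\rho\le\tfrac12(\nu\alpha)^2\Big(\frac\alpha\rho\Big)^{r-1}\le\tfrac12(\nu\alpha)^2(2\nu\alpha)^{r-1}=\eta.\qquad\square$$

## 4. The First Order Algorithm for Linear Programming

For a linear program started on the central path, Theorem 3.4 of [9] uses a first order step that is longer than (7) allows, by a constant factor. That result is not needed above, but it also follows from Theorem 3.2, with the iteration count of [9].

**Theorem 4.1:** *Let $Q=0$, $r=1$, $x^0z^0=\mu^0e$ and $0<\epsilon<n\mu^0$. Put $\Lambda_0=\lceil\ln(n\mu^0/\epsilon)\rceil$ and $\alpha=1/(n\Lambda_0)$, and assume $\alpha<1/2$. Then the iterates of Algorithm 3.1 lie in $W$, and the algorithm stops after at most $K=n\Lambda_0^2$ iterations, each taking $O(n^3)$ operations. For integer data with $\mu^0=2^{O(L)}$ and $\epsilon=2^{-c_0L}$, we have $K=O(nL^2)$.*

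**Proof:** Consider a step from $w\in W$ with $\alpha\nu(w)<1$. Since $Q=0$, equations (1) and (3) give $g(\hat w)=(1-\alpha)g(w)$. Theorem 3.2 gives $\hat w\in W$ and $f_{\min}(\hat w)\ge\big(1-\alpha-\tfrac12\alpha^2\nu(w)^2\big)f_{\min}(w)$. Dividing, we get

$$\frac1{\nu(\hat w)^2}\ge\frac1{\nu(w)^2}-\frac{\alpha^2}{2(1-\alpha)}>\frac1{\nu(w)^2}-\alpha^2.$$

Initially $1/\nu(w^0)^2=1/n=K\alpha^2>\alpha^2$. By induction, each iterate with $1\le k\le K$ lies in $W$ and has $1/\nu(w^k)^2>(K-k)\alpha^2$. Indeed, for $k<K$ this inequality gives $\alpha\nu(w^k)<1$, which permits the next step.

If the algorithm reaches $w^K$, then $g(w^K)=(1-\alpha)^Kn\mu^0\le n\mu^0\exp(-\Lambda_0)\le\epsilon$, and it stops. The cost per iteration is (4) with $r=1$. $\square$

## 5. Concluding Remarks

The proofs of Theorem 3.2 and Corollary 3.3 use the constraints only through their linearity and inequality (3). They therefore apply unchanged to a monotone linear complementarity problem with a given strictly feasible point.

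The term $nr^2$ in (4) matters only at very high orders. Because the constants in Theorem 3.4(b) do not depend on $r$, the order $r=\lceil\log(nL)\rceil$ already gives $O(\sqrt n\,L)$ iterations under the hypotheses of that part. If in addition $L=2^{O(n)}$, then the order $n$ gives $O(\sqrt n\,L)$ iterations of $O(n^3)$ operations each. In that case, running the algorithm at order $\min(r,n)$ meets both bounds printed in [9] for every $r$.
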